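# A Short Convergence Proof for an Inertial Method for Bilevel Split Quasimonotone Variational Inequality and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Maluleka, Ugwunnadi, Aphane and Abass for bilevel split variational inequalities in real Hilbert spaces, in a corrected form. The printed hypotheses contain an inconsistent lower bound on the control sequence $\{\alpha_n\}$, and the statement is false if that bound is merely deleted. We prove it under two further conditions: the bilevel solution solves the lower-level Minty problem, and the averaging parameters satisfy $\alpha_n/(1-\beta_n)\to0$. The original argument tacitly uses both, and examples on the real line show that neither can be omitted. The proof rests on one recursion and requires no preliminary boundedness argument and no lemma on non-monotone real sequences.

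**Key Words and Phrases:** bilevel variational inequality, quasimonotone operator, Minty solution, demimetric mapping, strong convergence.

**2010 Mathematics Subject Classifications:** 47H09, 47J20, 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, and let $A:H_1\to H_1$. We write $VI(C,A)$ for the set of points $z\in C$ that solve the variational inequality
$$\langle Az,x-z\rangle\ge0\quad\text{for all }x\in C.\tag{1}$$
The associated Minty problem asks for $z\in C$ with
$$\langle Ax,x-z\rangle\ge0\quad\text{for all }x\in C.\tag{2}$$
The two problems are equivalent for continuous pseudomonotone operators. For quasimonotone operators, (1) does not imply (2); see [8, 16, 18].

Korpelevich's extragradient method [7] for (1) was refined by He's projection and contraction step [6] and by the half-space projection of Censor et al. [4]. Dong et al. [5] combined these two devices, and Tan et al. [13] applied an inertial version to bilevel pseudomonotone problems. Split constraints were brought into the bilevel setting by Anh et al. [1]. Following Ugwunnadi et al. [14], we consider the problem
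$$\text{find } z\in\Gamma\ \text{ such that }\ \langle Gz,p-z\rangle\ge0\quad\text{for all }p\in\Gamma,\tag{3}$$
where $\Gamma:=\{p\in VI(C,A):Bp\in F(S)\}$. Here $G$ is strongly monotone, $B$ is a bounded linear operator into a second Hilbert space $H_2$, and $F(S)$ is the fixed point set of $S:H_2\to H_2$.

Maluleka et al. [10, Theorem 1] state that an inertial method with adaptive step sizes converges strongly to the solution of (3) when $A$ is quasimonotone and $S$ is demimetric. They first bound the iterates by means of a contraction lemma. They then apply the sequence lemma of Saejung and Yotkaew [11], derive a chain of limits, and identify weak cluster points by a lemma from [19]. This is the usual pattern in the subject; related sequence lemmas appear in [2, 9] and, recently, in [3].

Their statement needs a correction. Condition (C4) of [10] requires both $\alpha_n>\alpha>0$ and $\alpha_n\to0$, so the theorem is vacuous as printed. With the lower bound deleted it is false, because of two steps in its proof:

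- Inequality (21) of [10] treats every point of $\Gamma$ as a solution of (2).
- The passage from (35) to (38) of [10] discards a factor smaller than $1-\beta_n$, as though $\limsup\beta_n<1$.

**Question:** Can the convergence be proved directly, assuming no more than these two steps already presuppose?

We show that it can. We require (2) only for the solution $z$ of (3), which is automatic if $Az\ne0$ or if $A$ is pseudomonotone. In place of $\limsup\beta_n<1$ we require only $\alpha_n/(1-\beta_n)\to0$. Section 4 shows that the conclusion can fail without either condition. The algorithm and its step-size rules are those of [10], and the descent parameter $\sigma$ may be any positive number.

The proof places the residuals, divided by a vanishing step size, inside the error term of a recursion of Xu's type [17]. This device is not new; we recall it from the literature on split problems, in particular the work of Wang and Xu (cf. [15]). We also keep part of the strong monotonicity of $G$ in the error term. Any subsequence on which that term stays above a positive constant is then automatically bounded and has vanishing residuals, so a single weak limit gives a contradiction. This replaces the contraction lemma, the boundedness proof and the sequence lemma together. Of our two auxiliary results, Lemma 1 is a variant of [8, Lemma 3.3] and [19, Lemma 3.6], proved here by Minty's segment argument without case distinctions. Lemma 2 condenses the standard estimates of [5, 6, 10].

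## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. In a real Hilbert space $H$, bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed. The metric projection onto a nonempty closed convex set $C$ satisfies
$$\langle x-P_Cx,\,y-P_Cx\rangle\le0\quad\text{for all }x\in H,\ y\in C.\tag{4}$$
We also use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{5}$$
The convergence proof uses no other outside results.

A mapping $S:H\to H$ with $F(S)\neq\emptyset$ is *$\nu$-demimetric* [12], where $\nu<1$, if
$$2\langle x-p,x-Sx\rangle\ge(1-\nu)\|x-Sx\|^2\quad\text{for all }x\in H,\ p\in F(S).\tag{6}$$
We say that $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$.

An operator $A:H\to H$ is called

(a) *$\beta$-strongly monotone*, where $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;

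(b) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(c) *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$;

(d) *sequentially weakly continuous on $C$* if $x_n\in C$ and $x_n\rightharpoonup x$ imply $Ax_n\rightharpoonup Ax$.

**Lemma 1.** *Let $C\subset H$ be closed and convex, and let $A$ be quasimonotone and sequentially weakly continuous on $C$. Suppose that $w_n\in C$, $w_n\rightharpoonup q$, and $\liminf_n\langle Aw_n,x-w_n\rangle\ge0$ for every $x\in C$. Then $q\in VI(C,A)$.*

*Proof.* We have $q\in C$. Suppose that $\langle Aq,x-q\rangle<0$ for some $x\in C$, and put $q_t=q+t(x-q)$ for $0<t<1$. Since $q_t-w_n=(x-w_n)-(1-t)(x-q)$,
$$\liminf_{n\to\infty}\langle Aw_n,q_t-w_n\rangle\ge-(1-t)\langle Aq,x-q\rangle>0.$$
By quasimonotonicity, $\langle Aq_t,q_t-w_n\rangle\ge0$ for large $n$, and hence $\langle Aq_t,x-q\rangle\ge0$. Letting $t\to0$ gives $\langle Aq,x-q\rangle\ge0$, a contradiction. ◄

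## 3. Main Results

**Assumption 1.** *Let $H_1,H_2$ be real Hilbert spaces and let $C\subset H_1$ be nonempty, closed and convex.*

(C1) *$A:H_1\to H_1$ is quasimonotone, $L_1$-Lipschitz, and sequentially weakly continuous on $C$.*

(C2) *$B:H_1\to H_2$ is bounded, linear and nonzero, $S:H_2\to H_2$ is $\nu$-demimetric, and $I-S$ is demiclosed at zero.*

(C3) *$G:H_1\to H_1$ is $\beta$-strongly monotone and $L_2$-Lipschitz.*

(C4) *$\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $0<\mu_n=o(\alpha_n)$, and $\beta_n\in(a,1-\alpha_n)$ for some $a>0$.*

(C5) *Problem (3) has a solution $z$.*

(C6) *(i) The point $z$ satisfies (2). (ii) $\alpha_n/(1-\beta_n)\to0$.*

Conditions (C1)–(C5) are those of [10] without the inconsistent lower bound on $\alpha_n$. Condition (C6) is the correction described above.

**Algorithm 1.** **Initialization:** Fix $\theta,\epsilon,\sigma,\tau_1>0$, $\mu\in(0,1)$, $\rho\in(0,2)$ and $x_0,x_1\in H_1$.

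**Step 1.** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\mu_n$, and put
$$y_n=x_n+\theta_n(x_n-x_{n-1}).$$

**Step 2.** Compute
$$r_n=(I-S)By_n,\qquad u_n=y_n-\lambda_nB^*r_n,\qquad w_n=P_C(u_n-\tau_nAu_n).$$
If $r_n=0$, the value of $\lambda_n$ is irrelevant. Otherwise it is chosen so that
$$\epsilon\le\lambda_n\le\frac{(1-\nu)\|r_n\|^2}{\|B^*r_n\|^2}-\epsilon.\tag{7}$$
Put $\tau_{n+1}=\tau_n$ if $Au_n=Aw_n$, and otherwise
$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\mu\|u_n-w_n\|}{\|Au_n-Aw_n\|}\Big\}.\tag{8}$$

**Step 3.** Let $d_n=u_n-w_n-\tau_n(Au_n-Aw_n)$ and $\eta_n=\langle u_n-w_n,d_n\rangle/\|d_n\|^2$, with $\eta_n=0$ if $d_n=0$. Let $T_n=\{x\in H_1:\langle u_n-\tau_nAu_n-w_n,x-w_n\rangle\le0\}$, and compute
$$v_n=P_{T_n}(u_n-\rho\tau_n\eta_nAw_n),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)v_n-\alpha_n\sigma Gv_n.\tag{9}$$

We have corrected three misprints of [10]. Quasimonotonicity has its usual sign, the demimetric constant has a single name, and $T_n$ contains the factor $\tau_n$, as it does in the proofs of [10]. By (6) with $p=Bz$, $r_n\ne0$ implies $B^*r_n\ne0$. Thus (7) makes sense, and it can always be met if $2\epsilon\|B\|^2\le1-\nu$.

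We record two immediate facts. First, by (8), $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/L_1\}$, so it has a positive limit. Second, $C\subset T_n$ by (4), and the definition of $T_n$ reads
$$\tau_n\langle Aw_n,x-w_n\rangle\ge\langle d_n,x-w_n\rangle\quad\text{for all }x\in T_n.\tag{10}$$

**Lemma 2.** *Let Assumption 1 hold, and put $R_n=\|r_n\|^2+\|u_n-v_n\|^2+\|u_n-w_n\|^2$. There is $c>0$ such that, for all large $n$,*
$$\|v_n-z\|^2\le\|y_n-z\|^2-cR_n.$$

*Proof.* If $r_n\neq0$, then (6) and (7) give
$$\begin{aligned}\|y_n-z\|^2-\|u_n-z\|^2&\ge\lambda_n(1-\nu)\|r_n\|^2-\lambda_n^2\|B^*r_n\|^2\\&\ge\frac{\lambda_n\epsilon}{\lambda_n+\epsilon}(1-\nu)\|r_n\|^2\ \ge\ \frac{\epsilon(1-\nu)}2\|r_n\|^2.\end{aligned}\tag{11}$$
The resulting bound is trivial if $r_n=0$.

Fix $\kappa\in(\mu,1)$. Since $\tau_n/\tau_{n+1}\to1$, (8) gives $\|d_n-(u_n-w_n)\|\le\kappa\|u_n-w_n\|$ for large $n$. For such $n$ we have $\langle u_n-w_n,d_n\rangle\ge(1-\kappa)\|u_n-w_n\|^2$ and $\|d_n\|\le(1+\kappa)\|u_n-w_n\|$. Hence $\eta_n\ge0$ and
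$$s_n:=\eta_n\|d_n\|\ge\frac{1-\kappa}{1+\kappa}\|u_n-w_n\|.\tag{12}$$
Put $e_n=\|u_n-v_n\|$. Applying in turn (4) with $z\in T_n$, (2) with $x=w_n$, (10) with $x=v_n$, and the equality $\eta_n\langle d_n,u_n-w_n\rangle=s_n^2$, we get
$$\begin{aligned}\langle u_n-v_n,v_n-z\rangle&\ge\rho\eta_n\tau_n\langle Aw_n,v_n-z\rangle\ge\rho\eta_n\tau_n\langle Aw_n,v_n-w_n\rangle\\&\ge\rho\eta_n\langle d_n,v_n-w_n\rangle\ge\rho s_n^2-\rho s_ne_n.\end{aligned}$$
Therefore
$$\|u_n-z\|^2-\|v_n-z\|^2=e_n^2+2\langle u_n-v_n,v_n-z\rangle\ge(e_n-\rho s_n)^2+\rho(2-\rho)s_n^2.$$
The right side is a positive definite quadratic form in $(e_n,s_n)$, so it is at least a fixed positive multiple of $e_n^2+s_n^2$. Add (11) and use (12). ◄

**Theorem 1.** *Under Assumption 1, every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to $z$, and $z$ is the only solution of (3).*

*Proof.* If $z'$ also solves (3), then $\beta\|z-z'\|^2\le\langle Gz-Gz',z-z'\rangle\le0$, so $z'=z$. Put
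$$\varphi_n=\|x_n-z\|^2,\qquad\gamma_n=\frac{\sigma\alpha_n}{1-\beta_n},\qquad h_n=v_n-\gamma_nGv_n.$$
Then $\gamma_n\to0$ and $x_{n+1}=\beta_nx_n+(1-\beta_n)h_n$. Take $n$ so large that Lemma 2 applies, $\beta\gamma_n\le\frac12$ and $\mu_n\le1$. Since $\|y_n-x_n\|\le\mu_n$, we have $\|y_n-z\|^2\le\varphi_n+\mu_n(\varphi_n+2)$. Identity (5), strong monotonicity and Lemma 2 give, respectively,
$$\begin{aligned}
\varphi_{n+1}&\le\beta_n\varphi_n+(1-\beta_n)\big(\|h_n-z\|^2-a\|x_n-h_n\|^2\big),\\
\|h_n-z\|^2&\le(1-2\beta\gamma_n)\|v_n-z\|^2+2\gamma_n\langle Gz,z-v_n\rangle+\gamma_n^2\|Gv_n\|^2,\\
(1-\beta\gamma_n)\|v_n-z\|^2&\le(1-\beta\gamma_n)\varphi_n+\mu_n(\varphi_n+2)-\tfrac c2R_n.
\end{aligned}$$
Combining these and using $(1-\beta_n)\gamma_n=\sigma\alpha_n$, we obtain
$$\varphi_{n+1}\le(1-\beta\sigma\alpha_n+\mu_n)\varphi_n+2\mu_n+\sigma\alpha_nb_n,\tag{13}$$
where $E_n:=\frac c2R_n+a\|x_n-h_n\|^2$ and
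$$b_n:=2\langle Gz,z-v_n\rangle+\gamma_n\|Gv_n\|^2-\beta\|v_n-z\|^2-\frac{E_n}{\gamma_n}.$$

We claim that $\limsup b_n\le0$. Suppose instead that $b_n\ge b>0$ along a subsequence, and restrict $n$ to it. Since $\|Gv_n\|\le\|Gz\|+L_2\|v_n-z\|$ and $\gamma_n\to0$, eventually $\gamma_n\|Gv_n\|^2\le1+\frac\beta2\|v_n-z\|^2$. Then $b_n>0$ implies
$$\frac\beta2\|v_n-z\|^2+\frac{E_n}{\gamma_n}\le1+2\|Gz\|\,\|v_n-z\|.$$
Hence $\{v_n\}$ is bounded and $E_n=O(\gamma_n)\to0$. Passing to a further subsequence, let $v_n\rightharpoonup q$. The vectors
$$r_n,\quad u_n-v_n,\quad u_n-w_n,\quad v_n-h_n,\quad h_n-x_n,\quad x_n-y_n$$
all tend to zero, so $y_n\rightharpoonup q$, $w_n\rightharpoonup q$ and $d_n\to0$. As $By_n\rightharpoonup Bq$, demiclosedness gives $Bq\in F(S)$. As $\inf\tau_n>0$, (10) and Lemma 1 give $q\in VI(C,A)$. Thus $q\in\Gamma$, and (3) yields
$$b\le\lim_n\big(2\langle Gz,z-v_n\rangle+\gamma_n\|Gv_n\|^2\big)=2\langle Gz,z-q\rangle\le0.$$
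This contradiction proves the claim.

Return to the full sequence, put $m=\beta\sigma/2$, and fix $\delta>0$. For all large $n$ we have $\mu_n\le m\alpha_n<1$ and $2\mu_n+\sigma\alpha_nb_n\le m\alpha_n\delta$. So (13) gives
$$\varphi_{n+1}-\delta\le(1-m\alpha_n)(\varphi_n-\delta).$$
Iterating and using $\sum\alpha_n=\infty$, we get $\limsup\varphi_n\le\delta$. Since $\delta$ is arbitrary, $x_n\to z$. ◄

**Remark 1.** Rule (7) does not bound $\{\lambda_n\}$ from above, so $B^*r_n\to0$ alone does not give $u_n-y_n\to0$, as is inferred in [10, (41)]. In the proof above, the term $a\|x_n-h_n\|^2$ links $y_n$ to $v_n$. All step sizes allowed by (7) are therefore covered.

**Remark 2.** The following standard facts (cf. [18]) help to verify the hypotheses; they are not used in the proof. A point $p\in VI(C,A)$ solves (2) if $A$ is pseudomonotone. Under (C1) it also does so if $Ap\ne0$. Indeed, for $x\in C$ and $t>0$ we then have $\langle Ap,x+tAp-p\rangle>0$. Hence $\langle A(x+tAp),x+tAp-p\rangle\ge0$, and we let $t\to0$. So (C6)(i) is a restriction only when $Az=0$.

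Moreover, (C5) and (C6)(i) both hold if $\Gamma\neq\emptyset$ and every point of $\Gamma$ solves (2). To see this, let $M$ be the solution set of (2). It is closed and convex, and $M\subset VI(C,A)$ by continuity along segments. The set $F(S)$ is also closed and convex, since it consists exactly of the points $p$ satisfying the inequality in (6) for all $x$. Thus $\Gamma=M\cap B^{-1}(F(S))$ is closed and convex. The fixed point of the contraction $P_\Gamma(I-\beta L_2^{-2}G)$ then solves (3).

## 4. Numerical Examples

The two examples below are computed exactly. Each satisfies (C1)–(C5) and one half of (C6), and in each the conclusion of Theorem 1 fails.

In both, let $H_1=H_2=C=\mathbb R$, $B=S=I$, $\theta_n=0$, $\mu_n=\alpha_n^2$, $\rho=\sigma=1$ and $\mu=\tau_1=\frac12$. The operator $G$ will have $\beta=L_2=1$, so $\sigma$ lies in the range $(0,2\beta/L_2^2)$ used in [10]. The operator $A$ will be $1$-Lipschitz and vanish only at $0$. Consequently $\Gamma=\{0\}$, $z=0$, and
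$$\tau_n=\tfrac12,\qquad u_n=x_n,\qquad w_n=x_n-\tfrac12Ax_n,\qquad d_n=\tfrac12Aw_n.$$
If $Aw_n\ne0$, then $\eta_nd_n=u_n-w_n$, and so $v_n=P_{T_n}w_n=w_n$.

**Example 1** (condition (C6)(i) cannot be omitted). Let $Ax=|x|$. This operator is quasimonotone, because $|x|(y-x)>0$ forces $y>x$. Take $Gx=x$, $\alpha_n=1/(n+11)$, $\beta_n=\frac12$ and $x_0=x_1=-1$. If $x_n<0$, then $v_n=\frac32x_n$, and (9) gives
$$x_{n+1}=\Big(\frac54-\frac32\alpha_n\Big)x_n\le\frac98x_n.$$
Hence $x_n\to-\infty$.

**Example 2** (condition (C6)(ii) cannot be omitted). Fix $k>1$. Take $Ax=x$, $Gx=x-k-1$, $\alpha_n=1/(n+2k)$ and $\beta_n=1-k\alpha_n\in(\frac12,1-\alpha_n)$. Let $x_0=x_1=2$. If $x_n=2$, then $v_n=1$ and
$$x_{n+1}=2(1-k\alpha_n)+k\alpha_n+k\alpha_n=2.$$
Hence $x_n=2\notin\Gamma$ for all $n$. Here $\alpha_n/(1-\beta_n)=1/k$, so (C6)(ii) cannot be replaced by any fixed positive upper bound on this ratio.
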